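\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\An}{\mathbb A}
\newcommand{\ltZ}{\ell^2(\Z)}
\newcommand{\eps}{\varepsilon}
\newcommand{\lfir}{\lambda_{\rm FIR}}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\dn}{dn}

\begin{document}

\title{Limits on the rate of convergence for the finite section
approximation of tight shift-invariant frames in $\ltZ$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shift-invariant frame $g_m(k-an)$ with frame operator $S$ gives rise to a
tight frame with generators $S^{-1/2}g_m$. For compactly supported $g_m$ (FIR
filter banks), their finite section approximations on $[-N,N]$ are known to
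converge exponentially. We ask how fast the error $\eps_N$ can possibly
decrease. Let $A<B$ be the optimal frame bounds. If $a=1$, or if the spectrum
of $S$ is all of $[A,B]$, we prove
$\limsup\eps_N^{1/N}\ge\exp(-2\pi K/K')$, where $K,K'$ are the complete
elliptic integrals for the modulus $\sqrt{A/B}$. No decay of the $g_m$ is
assumed, and a sampled hyperbolic secant attains equality. A version for
arbitrary spectra shows that for FIR filter banks the method either becomes
exact or converges at most exponentially. When the symbol of $S$ is diagonal,
which covers $a=1$ and Gabor frames with integer oversampling, we determine
the exact rate. For FIR filter banks with $a=1$ we find the sharp limit as
well, and we show that neither the dual frame nor the periodic model is
subject to such a limit.
\end{abstract}

\noindent Key words: Shift-invariant systems, tight frames, finite section
method, Laurent operator, matrix square root, Gabor frame, Zolotarev problem.

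\section{Introduction}

Filter banks and discrete Gabor expansions are instances of one construction.
From $g_0,\dots,g_{M-1}\in\ltZ$ and an integer $a\ge1$ one forms the
shift-invariant system
\[
g_{m,n}(k)=g_m(k-an),\qquad k,n\in\Z,\quad m=0,\dots,M-1 .
\]
It is a {\em frame} if the operator
$Sf=\sum_{m,n}\langle f,g_{m,n}\rangle g_{m,n}$ is bounded and invertible.
In this case the functions
\[
\phi_m=S^{-1/2}g_m
\]
generate the {\em canonical tight frame}, and
$f=\sum\langle f,\phi_{m,n}\rangle\phi_{m,n}$ for every $f\in\ltZ$.
The canonical dual frame is generated by $\gamma_m=S^{-1}g_m$.

Both frames have to be computed from a finite model. Strohmer~\cite{Str99}
studied two such models, the finite section method and periodization. For
compactly supported $g_m$ he gave explicit exponential error bounds for the
duals. For the finite section approximation of the tight frame he obtained a
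bound $C\beta^N$ with an unspecified $\beta<1$ \cite[Theorem~4.1]{Str99}.
The two frames and the two models give four approximation problems, which
look very much alike. For $a=1$ and compactly supported $g_m$ it is easy to
see that in three of them the error decreases exactly as fast as the function
being computed decays (Proposition~\ref{p:three}). Is this also true for
finite sections and the tight frame? In particular, can a good choice of the
$g_m$ make the convergence as fast as we like?

The answer to both questions is no. The spectrum of $S$ alone sets a limit on
the rate, however well the $g_m$ and $\phi_m$ are localized
(Theorem~\ref{t:limit}). If the spectrum is an interval, this limit is sharp
(Corollary~\ref{c:sharp}) and coincides with Zolotarev's rate for the best
rational approximation of $x^{-1/2}$ on that interval. If the symbol of $S$
is diagonal, we obtain the exact rate for each individual frame
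(Theorem~\ref{t:exact}). It depends on the complex points where the continued
square root of the symbol repeats a value from the unit circle {\em with the
opposite sign}. These points need not be singularities of any of the frames
involved. For $a=1$ we deduce the sharp limit among compactly supported
generators (Theorem~\ref{t:fir}).

Two ideas drive the proofs. The error operator is positive, so a small error
forces the symbol to be analytic in a wide annulus, and Jensen's formula
bounds the width of that annulus. The error also satisfies a Sylvester
equation, which on a half-line turns into a resolvent equation for a Toeplitz
operator.

The earlier work known to us gives convergence and upper bounds. Janssen and
Strohmer \cite[Lemma~1.1]{JS02} prove strong convergence of the inverse
square roots of finite sections. Rates for the inversion of frame operators
and of localized matrices are derived in~\cite{CS05,GRS10}. Decay bounds for
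functions of band matrices go back to~\cite{DMS84,BG99}, and finite sections
of the exponential are treated in~\cite{Sha14}. Closest in technique is the
paper of Shmueli, Drineas, and Avron~\cite{SDA}. They combine a Sylvester
equation for the difference of two square roots with the Zolotarev bounds of
Beckermann and Townsend~\cite{BT17}, and so estimate the singular values of
this difference from above. We are not aware of an earlier spectral lower
bound or exact rate for the finite section approximation of tight frames.

We fix some notation. The letters $A,B$ always denote the optimal frame
bounds, that is, the minimum and maximum of the spectrum $\sigma(S)$. We put
$\kappa=B/A$ and $R=S^{1/2}$. A frame is called {\em FIR} if all $g_m$ vanish
outside some interval $[-s,s]$. It is a {\em Gabor frame} if
$g_m(k)=e^{2\pi imk/M}g(k)$. The unit circle is $\T$, and $C$ stands for
constants that may change from line to line.

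\section{Tight frames and the finite section method}

For $J\subset\Z$ let $P_J$ be the orthogonal projection onto $\ell^2(J)$. On
this space put $S_J=P_JSP_J$ and $R_J=S_J^{1/2}$, so that $A\le S_J\le B$.
Define
\[
\phi_m^J=S_J^{-1/2}P_Jg_m .
\]
For $J=[-N,N]$ we write $P_N,S_N,R_N,\phi_m^{(N)}$ and $Q_N=I-P_N$. The error
of the finite section method and its rate are
\[
\eps_N=\max_m\|\phi_m-\phi_m^{(N)}\|,\qquad
\rho=\limsup_{N\to\infty}\eps_N^{1/N}\in[0,1].
\]
Thus $\rho$ is the infimum of all $\beta>0$ with $\eps_N=O(\beta^N)$. We will
address the following questions.

\smallskip\noindent
(i) How small can $\rho$ be if the spectrum of $S$ is prescribed?\\
(ii) What is the value of $\rho$ for a given frame?

\subsection{Symbols and resolvents of Laurent operators}

The polyphase transform of $f\in\ltZ$ is the vector $\hat f(z)\in\C^a$ with
components $\sum_nf(j+an)z^n$, $j=0,\dots,a-1$. Let $G(z)$ and $\Phi(z)$ be
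the $a\times M$ matrices with columns $\hat g_m(z)$ and $\hat\phi_m(z)$, and
write $F^\#(z)=F(1/\bar z)^*$. The block Laurent operators $S$ and $R$ act on
$\hat f$ as multiplication by their symbols $S(z)$ and $R(z)$. Almost
everywhere on $\T$ we have
\begin{equation}\label{symbols}
S=GG^\#,\qquad G=R\Phi,\qquad \Phi\Phi^\#=I,\qquad R=G\Phi^\# .
\end{equation}

For $f\in\ltZ$ and $0\le r<1$ set
\[
\dec(f)=\limsup_{N\to\infty}\|Q_Nf\|^{1/N},\qquad
\An_r=\{z\in\C:r^a<|z|<r^{-a}\},
\]
with $\An_0=\C\setminus\{0\}$. Then $\dec(f)\le r$ if and only if $\hat f$
extends holomorphically to $\An_r$.

If $\hat f$ is rational, the upper limit defining $\dec(f)$ is a limit.
Indeed, on each half-line each polyphase component is eventually of the form
$\sum_ip_i(n)w_i^{|n|}$ with polynomials $p_i$. A fixed linear combination of
consecutive terms then isolates $w_i^{|n|}$, for any $w_i$ that occurs.

For $t\ge0$ let $Z_J=Z_J(t)=(S_J+t)^{-1}P_J$, regarded as an operator on
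$\ltZ$. The Stieltjes representation of $x^{-1/2}$ gives
\begin{equation}\label{stieltjes}
\phi_m^J=\frac1\pi\int_0^\infty Z_J(t)g_m\,\frac{dt}{\sqrt t}.
\end{equation}
We compare different sections by the standard Schur complement formula.

\begin{lemma}\label{l:schur}
Let $J\subset L\subset\Z$ and $Q=P_{L\setminus J}$. Then
\[
Z_L-Z_J=Z_LQWQZ_L,
\]
where $W=(QZ_LQ)^{-1}$ acts on $\ell^2(L\setminus J)$ and satisfies
$A+t\le W\le B+t$.
\end{lemma}

\begin{proof}
The bounds for $W$ follow from those for $S_L$. For $f\in\ltZ$ the vector
$u=Z_Lf-Z_LQWQZ_Lf$ satisfies $Qu=0$, so it lies in $\ell^2(J)$. Moreover
$P_J(S+t)u=P_Jf$. Hence $u=Z_Jf$.
\end{proof}

Put $\gamma_m^t=(S+t)^{-1}g_m$. We apply the lemma with $L=\Z$ and
$J=[-N,N]$. Since $\|g_m\|\le\sqrt B$, formula~\eqref{stieltjes} yields
\begin{equation}\label{positivity}
\frac A\pi\int_0^\infty\|Q_N\gamma_m^t\|^2\,\frac{dt}{\sqrt t}
\le\langle\phi_m-\phi_m^{(N)},g_m\rangle\le\sqrt B\,\eps_N .
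\end{equation}

\section{A limit on the rate of convergence of the finite section method}

We begin by recalling two classical facts. For a compact set
$E\subset(0,\infty)$ let
\[
V(E)=\inf_\mu\iint\log\Big|\frac{x+y}{x-y}\Big|\,d\mu(x)\,d\mu(y)
\in(0,\infty],
\]
where $\mu$ runs through the probability measures on $E$. This is the minimal
Green energy of $E$ in the right half-plane. If $V(E)<\infty$, then by
Frostman's theorem \cite[Section~II.5]{ST97} there is a probability measure
$\mu_E$ on $E$ with
\begin{equation}\label{frostman}
\int\log\Big|\frac{x+y}{x-y}\Big|\,d\mu_E(x)\le V(E)
\qquad\text{for all }y>0 .
\end{equation}

The second fact concerns intervals; see~\cite{Akh90}. For $0<x<1$ put
\[
K(x)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-x^2\sin^2\theta}},\qquad
K'(x)=K(\sqrt{1-x^2}),\qquad \omega(x)=e^{-\pi K(x)/K'(x)} .
\]
Let $0<\alpha<\beta$, $x=\alpha/\beta$ and $h=-\log\omega(x)$. Then
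$V([\alpha,\beta])=h$. The Jacobi elliptic function
\begin{equation}\label{dn}
Y_{\alpha,\beta}(e^{i\theta})
=\beta\dn\Big(\frac{K'(x)\theta}{\pi},\sqrt{1-x^2}\Big)
=\frac{\pi\beta}{2K'(x)}\sum_{n\in\Z}\frac{e^{in\theta}}{\cosh(hn)}
\end{equation}
extends meromorphically to $\C\setminus\{0\}$ and has the following
properties.
\begin{itemize}
\item[a)] It maps $\T$ onto $[\alpha,\beta]$, and it is a proper map of
degree two from $\{e^{-h}<|z|<e^h\}$ onto the open right half-plane.
\item[b)] The preimage of $[-\beta,-\alpha]$ is the union of the circles
$|z|=e^{(4n+2)h}$, $n\in\Z$.
\end{itemize}

The next lemma says in particular that the annulus in a) is the widest
possible. For scalar functions this is an extremal property of Gr\"otzsch
type. Our proof for matrices follows the pattern of the Thouless
formula~\cite{Tho72}.

\begin{lemma}\label{l:jensen}
Let $Y$ be a $p\times p$ matrix function that is holomorphic on
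$\{e^{-h}<|z|<e^h\}$ outside a relatively closed discrete set disjoint from
$\T$. Assume that all its eigenvalues have positive real part and that $Y$ is
Hermitian on $\T$. Let $q\ge1$ be an integer such that $Y(e^{2\pi i/q}z)$ is
similar to $Y(z)$ for $z\in\T$, and let $E=\bigcup_{z\in\T}\sigma(Y(z))$.
Then
\[
qh\le p\,V(E).
\]
If $p=q=1$, $E=[\alpha,\beta]$ with $\alpha<\beta$, and equality holds, then
$Y(z)=Y_{\alpha,\beta}(\zeta z)$ for some $\zeta\in\T$.
\end{lemma}

\begin{proof}
We may assume $V(E)<\infty$. For $x\in E$ let
\[
D_x(z)=\frac{\det(Y(z)-x)}{\det(Y(z)+x)},\qquad
m_x(u)=\frac1{2\pi}\int_0^{2\pi}\log|D_x(e^{u+i\theta})|\,d\theta .
\]
We have $|D_x|<1$, so $D_x$ extends holomorphically to the whole annulus and
$m_x\le0$.

Suppose $D_x\not\equiv0$. The function $D_x(e^{i\theta})$ is real, has period
$2\pi/q$, and vanishes somewhere. Counted with multiplicity, its number of
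zeros in a period is even. Hence $D_x$ has at least $2q$ zeros on $\T$. By
Jensen's formula, $m_x$ is convex and its slope jumps at $u$ by the number of
zeros on $|z|=e^u$. Also $m_x$ is even, because $D_x^\#=D_x$. It follows that
\begin{equation}\label{convex}
0\ge m_x(u)\ge m_x(0)+q|u|,\qquad |u|<h .
\end{equation}
If $y_1(\theta),\dots,y_p(\theta)$ are the eigenvalues of $Y(e^{i\theta})$,
we obtain
\[
qh\le-m_x(0)=\frac1{2\pi}\int_0^{2\pi}\sum_{j=1}^p
\log\Big|\frac{x+y_j(\theta)}{x-y_j(\theta)}\Big|\,d\theta .
\]
This also holds if $D_x\equiv0$, since the right side is then infinite.
Integration against $\mu_E$ and~\eqref{frostman} give $qh\le pV(E)$.

In the case of equality, with $p=q=1$, there is an $x$ with $m_x(0)=-h$.
Convexity and~\eqref{convex} force $m_x(u)=|u|-h$, so $D_x$ has exactly two
zeros. Subtract from $-\log|D_x|$ the Green functions of the annulus with
poles at these zeros. The result is a nonnegative harmonic function. Its
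circular means are affine in $u$ and at most $h-|u|$, so it vanishes. Thus
$|D_x|\to1$ at the boundary, and $Y$ is a proper map of degree two onto the
half-plane.

By the Riemann--Hurwitz formula $Y$ has two critical values. They are its
extreme values $\alpha,\beta$ on $\T$. The same is true of
$Y_{\alpha,\beta}$. A double cover of the half-plane is determined by its
branch values, so the two functions differ by an automorphism
$z\mapsto\zeta z^{\pm1}$ of the annulus. Finally,
$Y_{\alpha,\beta}(1/z)=Y_{\alpha,\beta}(z)$.
\end{proof}

Fast convergence of the finite sections produces a function of this kind.

\begin{proposition}\label{p:continue}
Let $r=\rho$ or, for an FIR frame, let $r=\liminf\eps_N^{1/N}$. If $r<1$,
then $R(z)$ extends holomorphically to $\An_{\sqrt r}$ outside a relatively
closed discrete set disjoint from $\T$. All eigenvalues of the extension have
positive real part.
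\end{proposition}

\begin{proof}
Let $r<r_1<r_2<1$ and $\mathcal N=\{N:\eps_N\le r_1^N\}$.
By~\eqref{positivity},
\[
\int_0^\infty\sum_{N\in\mathcal N}r_2^{-N}\|Q_N\gamma_m^t\|^2\,
\frac{dt}{\sqrt t}<\infty .
\]
So for almost every $t$ we have $\|Q_N\gamma_m^t\|=O(r_2^{N/2})$ along
$\mathcal N$. If $r=\rho$, then $\mathcal N$ contains all large $N$. In the
FIR case $\mathcal N$ is infinite and $\hat\gamma_m^t$ is rational. In both
cases $\dec(\gamma_m^t)\le\sqrt{r_2}$. Let $r_2$ decrease to $r$ along a
sequence. We find a set $\mathcal T\subset(0,\infty)$ of full measure such
that $\Gamma_t=(S+t)^{-1}G$ extends holomorphically to $\An_{\sqrt r}$ for
all $t\in\mathcal T$.

For these $t$ the function $F_t=\Gamma_t\Gamma_t^\#$ is holomorphic on
$\An_{\sqrt r}$. Almost everywhere on $\T$,
\begin{equation}\label{Ft}
F_t(S+t)^2=S,\qquad F_t^{-1}=S+2t+t^2S^{-1}.
\end{equation}
In particular $\det F_t$ is bounded away from zero on $\T$. Fix distinct
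$t_1,t_2\in\mathcal T$ and remove the zeros of $\det(F_{t_1}F_{t_2})$ from
$\An_{\sqrt r}$. This leaves a connected open set $\Omega\supset\T$.

The second identity in~\eqref{Ft}, taken at $t_1$ and $t_2$, can be solved
linearly for $S$ and $S^{-1}$. Both therefore extend holomorphically to
$\Omega$. By the identity theorem the extensions are inverse to each other,
and the first identity in~\eqref{Ft} holds on $\Omega$ for every
$t\in\mathcal T$. Hence $\det(S(z)+t)$ has no zero in $\Omega$ for
$t\in\mathcal T$. This determinant is positive on $\T$ for every $t\ge0$, so
Hurwitz's theorem extends the conclusion to all $t\ge0$. Thus $S(z)$ has no
eigenvalue in $(-\infty,0]$, and its principal square root is the required
extension.
\end{proof}

We can now answer the first question. For $\kappa>1$ define
\[
\lambda_*(\kappa)=\omega(\kappa^{-1/2})^2
=\exp\Big(-2\pi\frac{K(\kappa^{-1/2})}{K'(\kappa^{-1/2})}\Big).
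\]

\begin{theorem}\label{t:limit}
Let $\{g_{m,n}\}$ be any shift-invariant frame for $\ltZ$ and let
$E=\sigma(S^{1/2})$. Put $q=1$ or, for a Gabor frame, $q=M/\gcd(a,M)$.\\
(i) We have
\[
\rho\ge\exp\big(-2V(E)/q\big).
\]
For an FIR frame the same bound holds for $\liminf\eps_N^{1/N}$.\\
(ii) If $\sigma(S)=[A,B]$ with $A<B$, this bound equals
$\lambda_*(\kappa)^{1/q}$.\\
(iii) If $a=1$ and $A<B$, then $\rho\ge\lambda_*(\kappa)$ without any
assumption on the spectrum. Equality is possible only if
$R(z)=Y_{\sqrt A,\sqrt B}(\zeta z)$ for some $\zeta\in\T$.
\end{theorem}

\begin{proof}
(i) Let $r$ be as in Proposition~\ref{p:continue}. There is nothing to prove
if $r=1$. Otherwise $R(z)$ is continuous on $\T$, and so
$E=\bigcup_{z\in\T}\sigma(R(z))$.

A Gabor frame operator commutes with multiplication by $e^{2\pi ik/M}$. For
the symbol this means
\[
S(e^{2\pi ia/M}z)=\Delta^{-1}S(z)\Delta,\qquad
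\Delta=\operatorname{diag}(e^{2\pi ij/M})_{j=0}^{a-1},
\]
and $e^{2\pi ia/M}$ is a primitive $q$-th root of unity. In either case,
then, Lemma~\ref{l:jensen} applies to $Y=R$ with $p=a$ and any finite
$h\le-\frac a2\log r$. This gives $-\log r\le2V(E)/q$.

(ii) Here $V(E)=-\log\omega(\sqrt{A/B})$.

(iii) If $\rho<1$, the scalar symbol is continuous. Then $\sigma(S)=[A,B]$
and (ii) applies. If $\rho=\lambda_*(\kappa)$, we are in the case of equality
of Lemma~\ref{l:jensen}.
\end{proof}

For FIR filter banks nothing lies between finite termination and exponential
convergence.

\begin{corollary}\label{c:dichotomy}
Let the generators of a shift-invariant frame be supported in $[-s,s]$. If
$\sigma(S)$ is finite, then $\eps_N=0$ for $N\ge(2a-1)s$. Otherwise there is
a $c>0$ such that $\eps_N\ge c^N$ for all large $N$.
\end{corollary}

\begin{proof}
The ordered eigenvalues of $S(z)$ are continuous on $\T$. If one of them is
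not constant, then $E$ contains an interval. So $V(E)<\infty$, and
Theorem~\ref{t:limit}(i) applies. If all are constant, then $S$ is
annihilated by a polynomial of degree $a$, and the span of
$g_m,Sg_m,\dots,S^{a-1}g_m$ is invariant under $S$. Since $S_{k,l}=0$ for
$|k-l|>2s$, this span is supported in $|k|\le(2a-1)s$. For $N\ge(2a-1)s$ the
operators $S_N$ and $S$ agree on it, and so do their inverse square roots.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item[(i)] The error of the best rational approximation of type $(n,n)$ to
$x^{-1/2}$ on $[A,B]$ is of order $\lambda_*(\kappa)^n$, by Zolotarev's
work~\cite{Akh90}. As $\kappa\to\infty$ we have
$-\log\lambda_*(\kappa)\sim2\pi^2/\log(16\kappa)$.
\item[(ii)] For $a\ge2$ the frame bounds alone cannot set a limit. For
example, suitable multiples of the unit vectors give an $S$ that is a
diagonal matrix with any prescribed $A,B$, and then $\eps_N=0$ for large $N$.
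\end{itemize}

\section{The exact rate of convergence for diagonal symbols}

We now assume that
\begin{equation}\label{diagonal}
R(z)=\operatorname{diag}\big(R_0(z),\dots,R_{a-1}(z)\big),\qquad z\in\T .
\end{equation}
Equivalently, $S_{k,l}=0$ unless $a$ divides $k-l$. This is no restriction
for $a=1$. It also holds for Gabor frames with $a\mid M$, since a Gabor frame
operator has $S_{k,l}=0$ unless $M$ divides $k-l$. In this section the
subscript $j$ always refers to these diagonal entries. Let $E_j$ be the
convex hull of the essential range of $R_j$.

\begin{theorem}\label{t:exact}
Let $\{g_{m,n}\}$ be a shift-invariant frame satisfying~\eqref{diagonal}, and
let $0<r<1$. Then $\rho\le r$ if and only if both of the following hold.\\
(a) $\dec(\phi_m)\le r$ for all $m$.\\
(b) Each $R_j$ extends meromorphically to $\An_r$ and takes no value in
$-E_j$ there.
\end{theorem}

\begin{proof}
For $J\subset\Z$ put $X_J=R_JP_J-P_JR$. Using $g_m=R\phi_m$, a direct
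calculation gives
\begin{gather}
\phi_m-\phi_m^J=(I-P_J)\phi_m+R_J^{-1}X_J\phi_m,\label{split}\\
R_JX_J+X_JR=-P_JS(I-P_J).\label{sylvester}
\end{gather}
The two terms on the right of~\eqref{split} are orthogonal. All operators
involved leave the subspaces $\ell^2(j+a\Z)$ invariant. On the $j$-th
subspace the spectra of $R$ and $R_J$ lie in $E_j$.

\smallskip
{\em Sufficiency.} Assume (a) and (b), let $r<r_1<1$, and restrict all
operators and vectors to $\ell^2(j+a\Z)$. The image of $\overline{\An_{r_1}}$
under $R_j$ is a compact subset of the Riemann sphere that misses $-E_j$.
Choose a contour $\mathcal C$ in the right half-plane which surrounds $E_j$
so closely that this image also misses $-\mathcal C$. Write $X_N$ for
$X_{[-N,N]}$. By~\eqref{sylvester},
\[
(\xi-R_N)^{-1}X_N-X_N(\xi+R)^{-1}=-(\xi-R_N)^{-1}P_NSQ_N(\xi+R)^{-1}.
\]
Integration over $\mathcal C$ gives Rosenblum's formula~\cite{Ros56}
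\[
X_N\phi_m=-\frac1{2\pi i}\oint_{\mathcal C}
(\xi-R_N)^{-1}P_NSQ_N(\xi+R)^{-1}\phi_m\,d\xi .
\]
The functions $\Phi_{j,m}(z)/(\xi+R_j(z))$ are holomorphic and bounded on
$\An_{r_1}$, uniformly for $\xi\in\mathcal C$. Hence
$\|Q_N(\xi+R)^{-1}\phi_m\|\le Cr_1^N$. The resolvents $(\xi-R_N)^{-1}$ are
bounded uniformly in $N$ and $\xi\in\mathcal C$, so
$\|X_N\phi_m\|\le Cr_1^N$. By~\eqref{split} and (a) we get $\rho\le r_1$, and
thus $\rho\le r$.

\smallskip
{\em Necessity.} Assume $\rho\le r$. Then (a) follows from~\eqref{split}. By
Proposition~\ref{p:continue}, each $R_j$ is holomorphic with positive real
part on all of $\An_{\sqrt r}$, since isolated singularities of such a
function are removable. By~\eqref{symbols} we also have
$\dec(g_m)\le\sqrt r$. We prove (b) in four steps. Throughout, $\tau$ is an
arbitrary number in $(\sqrt r,1)$, constants may depend on $\tau$, and $N$ is
a multiple of $a$.

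\smallskip
{\em Step 1: decay of the resolvents.} For $L=\Z$ and for
$L=L_N:=[-N,\infty)$ we claim that
\begin{equation}\label{resdecay}
|Z_L(t)_{k,l}|\le\frac{C\tau^{|k-l|}}{1+t},\qquad
|(Z_L(t)g_m)(k)|\le\frac{C\tau^{|k|}}{1+t},
\end{equation}
with $C$ independent of $N$ and $t\ge0$. For $z$ in a compact subset of
$\An_{\sqrt r}$ and all $t\ge0$, the values $(R_j(z)^2+t)/(1+t)$ stay in a
compact subset of $\C\setminus(-\infty,0]$. Write
\[
\log\frac{1+t}{R_j(z)^2+t}=\sum_{n\in\Z}b_nz^n,\qquad
w_t(z)=\exp\Big(\frac{b_0}2+\sum_{n>0}b_nz^n\Big).
\]
By Cauchy's estimates, $w_t$ is bounded on compact subsets of
$|z|<r^{-a/2}$, uniformly in $t$. Its Taylor coefficients are therefore
$O(\tau^{an})$, uniformly in $t$.

On the $j$-th subspace, $(1+t)Z_\Z$ is the Laurent operator with symbol
$|w_t|^2$. By Wiener--Hopf factorization, $(1+t)Z_{L_N}$ is a translate of
$T(w_t)T(w_t)^*$, where $T(w_t)$ is the lower triangular Toeplitz matrix with
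symbol $w_t$. This proves the first estimate in~\eqref{resdecay}. The second
follows from the first, used with a smaller $\tau$, and the decay of $g_m$.

\smallskip
{\em Step 2: passage to a half-line.} Let $P_-$ and $P_+$ be the projections
onto $k\le0$ and $k>0$. Apply Lemma~\ref{l:schur} with $J=[-N,N]$ and
$L=L_N$, so that $Q$ projects onto $k>N$. By~\eqref{resdecay},
\[
\|P_-(Z_L-Z_J)g_m\|\le\|P_-Z_LQ\|\,(B+t)\,\|QZ_Lg_m\|
\le\frac{C\tau^{2N}}{1+t}.
\]
The same estimate holds for $J=L_N$ and $L=\Z$, with $P_+$ in place of $P_-$.
Formula~\eqref{stieltjes} now gives
\[
\|P_-(\phi_m^{L_N}-\phi_m^{(N)})\|+\|P_+(\phi_m-\phi_m^{L_N})\|
\le C\tau^{2N}.
\]
Since $\eps_N\le C\tau^{2N}$, we conclude that
$\|\phi_m-\phi_m^{L_N}\|\le C\tau^{2N}$.

Let $X=X_{[0,\infty)}$. We use~\eqref{split} and translate by $N=an$. This
gives $\|X\phi_{m,n}\|\le C\tau^{2an}$ for $n\ge0$. Expand the unit vector
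$\delta_k$ in the tight frame,
$\delta_k=\sum_{m,n}\overline{\phi_m(k-an)}\,\phi_{m,n}$. By (a), for
$k\ge0$,
\begin{equation}\label{columns}
\|X\delta_k\|\le C\sum_{n\in\Z}\tau^{2|k-an|}\min\{1,\tau^{2an}\}
\le C(k+1)\tau^{2k}.
\end{equation}

\smallskip
{\em Step 3: meromorphic continuation.} Fix $j$. If $R_j$ is constant, (b) is
trivial, so assume that it is not. Identify $\ell^2(j+a\Z)$ with $L^2(\T)$ by
$\delta_{j+an}\leftrightarrow\zeta^n$. Then $P_{[0,\infty)}$ becomes the
projection $P$ onto the Hardy space $H^2$, and $S_{[0,\infty)}$ becomes the
Toeplitz operator $T$ with symbol $R_j^2$. Since $X$ is bounded
and~\eqref{columns} holds for every $\tau\in(\sqrt r,1)$, the $H^2$-valued
function
\[
x(z)=\sum_{n\in\Z}z^{-n}X\zeta^n
\]
is holomorphic for $r^a<|z|<1$. Apply~\eqref{sylvester} to $\zeta^n$,
multiply by $z^{-n}$, and sum over $n$. For $r^{a/2}<|z|<1$ all series
converge absolutely, and we obtain
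\begin{equation}\label{generating}
\big(T^{1/2}+R_j(z)\big)x(z)=-P(R_j^2e_z),\qquad
e_z(\zeta)=\sum_{n<0}\frac{\zeta^n}{z^n}=\frac z{\zeta-z}.
\end{equation}
On the right, $R_j^2$ is a function of $\zeta\in\T$. The right side is
holomorphic for $|z|<1$. It does not vanish identically, because the
nonconstant real function $R_j^2$ has a nonzero Fourier coefficient of
positive index. Hence $x\not\equiv0$.

Take the inner product of~\eqref{generating} with a vector $v$ for which
$\langle x(z),v\rangle\not\equiv0$, and solve for $R_j(z)$. This continues
$R_j$ meromorphically to $r^a<|z|<1$, and~\eqref{generating} remains valid
there away from the poles. The reflection $R_j=R_j^\#$ continues it to
$\An_r$.

\smallskip
{\em Step 4: the omitted values.} We adapt the classical proof that a
Hermitian Toeplitz operator with nonconstant symbol has no
eigenvalues~\cite{HW54}. Suppose that $R_j(z)\in-E_j$ for some $z\in\An_r$.
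By reflection and the open mapping theorem we may assume that $|z|<1$ and
$R_j(z)=-\xi$ with $\xi$ in the interior of $E_j$. Put
$y=(T^{1/2}+\xi)^{-1}x(z)\in H^2$. Since $Pe_z=0$,
equation~\eqref{generating} becomes
\[
P\big[(R_j^2-\xi^2)(y+e_z)\big]=0 .
\]
The function $u=(\zeta-z)(y+e_z)=(\zeta-z)y+z$ belongs to $H^2$ and has
$u(z)=z\ne0$. So $u\ne0$ almost everywhere on $\T$. By the last display,
$(R_j^2-\xi^2)u$ has no Fourier coefficients of positive index. The same then
holds for the real integrable function $(R_j^2-\xi^2)|u|^2$, which must
therefore be constant. But $R_j^2-\xi^2$ takes both signs on sets of positive
measure. This contradiction proves (b).
\end{proof}

It follows that Theorem~\ref{t:limit}(ii) and (iii) cannot be improved.

\begin{corollary}\label{c:sharp}
Let $0<A<B$. For every $a$ there is a shift-invariant frame with
$\sigma(S)=[A,B]$ and $\rho=\lambda_*(\kappa)$. For $a=1$ one can take the
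single generator
\[
g(k)=\frac{c}{\cosh(hk)},\qquad h=-\tfrac12\log\lambda_*(\kappa),
\]
with a suitable $c>0$. For coprime $a\le M$ there is a Gabor frame with
$\sigma(S)=[A,B]$ and $\rho=\lambda_*(\kappa)^{1/M}$.
\end{corollary}

\begin{proof}
Let $\{\psi_{m,n}\}$ be an FIR frame with frame operator $I$, and let
$q\ge1$. Let $R$ be the convolution operator on $\ltZ$ with scalar symbol
$Y_{\sqrt A,\sqrt B}(z^q)$, and put $g_m=R\psi_m$. Then $S=R^2$,
$\sigma(S)=[A,B]$ and $\phi_m=\psi_m$.

The system of all integer translates of the $a^{-1/2}g_m$ has the same frame
operator and the same rate $\rho$. We may therefore apply
Theorem~\ref{t:exact} with shift parameter one. Condition (a) holds for every
$r$. By property b) of~\eqref{dn}, condition (b) holds exactly when
$r^q\ge\lambda_*(\kappa)$. Hence $\rho=\lambda_*(\kappa)^{1/q}$.

For the first two statements take $q=1$ and $\psi_m=\delta_m$,
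$m=0,\dots,a-1$. For the last take $q=M$ and the Gabor frame whose window is
$M^{-1/2}$ on $[0,a-1]$ and zero elsewhere. Then $R$ commutes with
multiplication by $e^{2\pi ik/M}$, so the $g_m$ generate a Gabor frame.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item[(i)] The extremal generator decays like $e^{-h|k|}$, while its error
has rate $e^{-2h}$. The poles of $R(z)$ do not slow down the method. The
hyperbolic secant is known in Gabor analysis for a different
reason~\cite{JS02b}.
\item[(ii)] We have not determined the exact rate for general nondiagonal
symbols. We also do not claim that Theorem~\ref{t:limit}(i) is sharp when the
spectrum has gaps.
\end{itemize}

\section{FIR filter banks and comparison with the periodic model}

In this section $a=1$. The extremal symbol above has poles inside
$\An_\rho$, which cannot happen for an FIR filter bank. This leads to a
different constant. For $\kappa>1$ define $0<\alpha<\beta$ and $\lfir$ by
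\begin{equation}\label{lfir}
\cosh\alpha=\frac{\sqrt\kappa+3}{\sqrt\kappa-1},\qquad
\cosh\beta=\frac{3\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\lfir(\kappa)=\omega(\alpha/\beta).
\end{equation}

\begin{theorem}\label{t:fir}
Let $0<A<B$. The infimum of $\rho$ over all FIR frames with $a=1$ and optimal
frame bounds $A,B$, with any number of generators of any length, equals
$\lfir(\kappa)$. Moreover $\lfir(\kappa)>\lambda_*(\kappa)$.
\end{theorem}

\begin{proof}
Let $E=[\sqrt A,\sqrt B]$. Consider such a frame and a number $r\in(0,1)$
with $\rho\le r$. By Theorem~\ref{t:exact}, $\Phi$ is holomorphic on $\An_r$.
Hence so is $R=G\Phi^\#$, and $R$ omits $-E$. Therefore
\begin{equation}\label{eta}
\eta(z)=\frac{2R(z)+\sqrt A+\sqrt B}{\sqrt B-\sqrt A}
\end{equation}
maps $\An_r$ into $\C\setminus[-1,1]$, and it maps $\T$ onto
$[\cosh\alpha,\cosh\beta]$. The function $\cosh$ is a covering map from the
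right half-plane onto $\C\setminus[-1,1]$, and the loop $\eta|_\T$ is
contractible in this set. So $\eta=\cosh Y$, where $Y$ is holomorphic on
$\An_r$, has positive real part, and maps $\T$ onto $[\alpha,\beta]$.
Lemma~\ref{l:jensen} gives $-\log r\le V([\alpha,\beta])$, that is,
$r\ge\lfir$. Thus $\rho\ge\lfir$.

Conversely, put $\eta=\cosh Y_{\alpha,\beta}$ and define $R$ by~\eqref{eta}.
By property a) of~\eqref{dn}, $R$ is holomorphic on $\An_{\lfir}$, omits $-E$
there, and maps $\T$ onto $E$. Fix $r\in(\lfir,1)$. The symmetric partial
sums of the Laurent series of $R$ are real on $\T$ and converge uniformly on
$\overline{\An_r}$. After composition with real affine maps tending to the
identity, they map $\T$ exactly onto $E$. For large degree they still omit
$-E$ on $\An_r$. Take such a Laurent polynomial as $\hat g_0$, with $M=1$.
The optimal frame bounds are $A,B$, and $\phi_0=\delta_0$. So $\rho\le r$ by
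Theorem~\ref{t:exact}.

Finally, the frame with $\hat g_0=R$ itself has $\rho\le\lfir$. If
$\lfir\le\lambda_*$, then Theorem~\ref{t:limit}(iii) would make $R$ a
rotation of $Y_{\sqrt A,\sqrt B}$. But by~\eqref{dn} that function has a pole
on the circle $|z|=\sqrt{\lambda_*}$, which would lie in $\An_{\lfir}$.
\end{proof}

For $\kappa=4$ the two limits are $\lambda_*\approx0.0074$ and
$\lfir\approx0.017$. For $\kappa=100$ they are $\lambda_*\approx0.069$ and
$\lfir\approx0.091$.

We now turn to the other three approximation problems. The finite section
dual is $\gamma_m^{(N)}=S_N^{-1}P_Ng_m$. In the periodic model one regards
the $g_m$, for $N\ge s$, as vectors on $\Z/(2N+1)\Z$. One computes the
canonical dual or tight generators of their cyclic translates, places them on
$[-N,N]$, and extends them by zero. In each case we define the rate as we did
for $\rho$. The following facts are standard. For Gabor frames the
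periodization principle used here is due to Janssen~\cite{Jan97}; see
also~\cite{Son07}.

\begin{proposition}\label{p:three}
For an FIR frame with $a=1$, both approximations of the dual frame have rate
$\max_m\dec(\gamma_m)$. The periodic approximation of the tight frame has
rate $\max_m\dec(\phi_m)$, which is at most $\rho$.
\end{proposition}

\begin{proof}
Lemma~\ref{l:schur} with $t=0$ gives
\[
\|Q_N\gamma_m\|\le\|\gamma_m-\gamma_m^{(N)}\|\le\kappa\|Q_N\gamma_m\| .
\]
The periodic frame operator is circulant, with eigenvalues $S(z)$ for
$z^{2N+1}=1$. Let $f$ be $\gamma_m$ or $\phi_m$. Then $\hat f$ is analytic
near $\T$, and the discrete Fourier transform of the periodic approximation
consists of the values of $\hat f$ at these roots of unity. The approximation
is therefore $\sum_lf(k+l(2N+1))$ for $|k|\le N$. Its error lies between
$\|Q_Nf\|$ and $2\|Q_Nf\|_{\ell^1}$, so its rate is $\dec(f)$. The inequality
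$\dec(\phi_m)\le\rho$ follows from~\eqref{split}.
\end{proof}

\begin{corollary}
For every $\kappa>1$ and $\delta>0$ there is an FIR frame with $a=M=1$ and
$B/A=\kappa$ for which the three rates in Proposition~\ref{p:three} are less
than $\delta$, whereas $\rho\ge\lfir(\kappa)$.
\end{corollary}

\begin{proof}
Take $\hat g_0(z)=(1+bz)^n$ with $b=\tanh\big(\frac{\log\kappa}{4n}\big)$.
Then $B/A=\big(\frac{1+b}{1-b}\big)^{2n}=\kappa$, and
\[
\hat\gamma_0(z)=(1+b/z)^{-n},\qquad
\hat\phi_0(z)=(1+bz)^{n/2}(1+b/z)^{-n/2}.
\]
So $\dec(\gamma_0)=\dec(\phi_0)=b$, which tends to zero as $n\to\infty$. The
bound for $\rho$ is Theorem~\ref{t:fir}.
\end{proof}

Three filter taps are enough to separate the two models. For
$\hat g_0(z)=z^{-1}+3+z$ the tight generator is $\delta_0$, and the periodic
model returns it exactly for every $N\ge1$. The range of $R=\hat g_0$ on $\T$
is $[1,5]$. As the annulus widens, $R$ first takes a value in $[-5,-1]$ at
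$z=-2\pm\sqrt3$. By Theorem~\ref{t:exact}, the finite sections converge to
$\delta_0$ with rate exactly $2-\sqrt3$.

\end{document}
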